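# REDUCTION OF NONDEGENERATE MIXED SYMMETRIC DUAL PAIRS TO CONVEX PAIRS

Claude

*Autonomous unpublished manuscript*

Symmetric dual programs of Wolfe, Mond-Weir and mixed type, with support functions in their objectives, are considered under $F$-convexity or $F$-pseudoconvexity. The kernel is assumed to be coercive, with unique partial optimizers and definite partial Hessians at the optimal point. It is shown that homeomorphic changes of the two variables carry the feasible points that satisfy complementarity into the feasible sets of a classical pair with a continuously differentiable, strictly convex-concave kernel. Dimensions and objective values are preserved, and for variables unrestricted in sign the correspondence is a bijection. Examples show that the given kernel itself cannot in general be made convex-concave, and that the Hessian condition cannot be dropped.

**Key Words :** Symmetric Duality; Nondifferentiable Programming; Generalized Convexity; Hidden Convexity; Support Function

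## 1. INTRODUCTION

Two programs form a symmetric dual pair if each is the dual of the other, a notion that goes back to Dorn [7]. Dantzig, Eisenberg and Cottle [6] built such a pair from a convex-concave kernel, and much later work has aimed at weakening this assumption. Mond and Weir [15] modified the programs to admit pseudoconvex-pseudoconcave kernels. Chandra, Goyal and Husain [3] used the $F$-convexity of Hanson and Mond [11], and Mond and Schechter [14] added support functions. Following Chandra, Husain and Abha [4], Yang, Teo and Yang [18] unified the Wolfe and Mond-Weir types by placing them side by side in a mixed model.

Do these extensions produce dual pairs that are really new? For a single function such questions are classical. Fenchel [8] and Kannai [13] studied when a quasiconvex function is a monotone transform of a convex one. Craven [5] related invexity to convex functions composed with a change of variables; see also the critical account of Zălinescu [19]. For a dual pair it is not enough to make each program convex, because both feasible sets and both objectives must come from one convex-concave kernel. Nor can the given kernel be transformed, as Section 4(iv) shows.

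We prove that the pair can nevertheless be transformed, provided that the kernel is coercive and has unique partial optimizers and definite partial Hessians at the optimal point. Each program reduces, with no loss in objective value, to its *tight* points, those that satisfy complementarity. After a change of variables, the tight points of a Wolfe, Mond-Weir or mixed pair are feasible points, with the same objective values, of a pair of the type in [6] on open convex sets. For smooth programs with free variables the two pairs are isomorphic. In that case $F$-convex and $F$-pseudoconvex kernels give no pairs beyond the convex ones, up to a change of variables.

The new kernel is obtained by partial conjugation [16, Section 33] and convex interpolation of the kind studied by Azagra and Mudarra [1]. The inequality that makes this possible is the one behind the convergence theorem of Hofbauer and Sorin [12] for best response dynamics. The use of radial coordinates, singular at one point, follows an idea of Grüne, Sontag and Wirth [10] in stability theory.

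## 2. PRELIMINARIES

Let $B_n$ be the open unit ball of $\mathbb R^n$. Put $\hat x=x/|x|$ for $x\ne0$, and $\hat 0=0$. For a nonempty compact convex set $C$, let $s(x|C)=\max\{w^Tx:w\in C\}$. Its subdifferential $\partial s(x|C)$ is the set of maximizing $w$. For a closed convex cone $X$ and $u\in X$, put
$$X^*=\{a:a^Tx\ge0\text{ for all }x\in X\},\qquad N_X(u)=\{a:-a\in X^*,\ a^Tu=0\}.$$
Gradients in the first and second arguments are written $\nabla_1$ and $\nabla_2$.

*Definition 1* — Let $F(x,u;\cdot)$ be a real sublinear function on $\mathbb R^n$ for each $x,u\in\mathbb R^n$. A differentiable function $h$ is *$F$-convex* if $h(x)-h(u)\ge F(x,u;\nabla h(u))$ for all $x,u$. It is *$F$-pseudoconvex* if $F(x,u;\nabla h(u))\ge0$ implies $h(x)\ge h(u)$. No continuity of $F$ in $(x,u)$ is assumed.

*Definition 2* — Let $f$ be continuously differentiable on a product of two open convex sets, strictly convex in its first argument and strictly concave in its second. The *convex pair* with kernel $f$ is

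(CP) Minimize $f(x,y)-y^T\nabla_2f(x,y)$ subject to $\nabla_2f(x,y)=0$;

(CD) Maximize $f(u,v)-u^T\nabla_1f(u,v)$ subject to $\nabla_1f(u,v)=0$.

We use the following theorem of Greene and Wu [9]. *If $G$ is locally strongly convex on an open subset of a Euclidean space, and $e$ is continuous and positive there, then there is a $C^\infty$ function $H$ on that set with positive definite Hessian and $|H-G|\le e$.*

The first lemma constructs a convex pair with prescribed feasible points and objective values.

**Lemma 1** — Let $\rho:[0,1)\to[0,\infty)$ be $C^1$ and strictly convex, with $\rho(0)=\rho'(0)=0$ and $\rho(r)\to\infty$ as $r\to1$. Write $\pi=\rho(|\cdot|)$ on both $B_n$ and $B_m$. Let $X_1\subset B_n$ and $Y_1\subset B_m$ be relatively closed sets containing $0$. Let $\eta:X_1\to B_m$ and $\xi:Y_1\to B_n$ be continuous and vanish at $0$. Suppose that
$$\pi(x)+\nabla\pi(x)^T(\xi(v)-x)+\pi(v)+\nabla\pi(v)^T(\eta(x)-v)<0\tag{1}$$
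for all $(x,v)\ne(0,0)$ in $X_1\times Y_1$. Then there is a convex pair on $B_n\times B_m$ whose kernel satisfies, for $x\in X_1$ and $v\in Y_1$,
$$\begin{aligned}\nabla_2f(x,\eta(x))&=0,& f(x,\eta(x))&=\pi(x),\\ \nabla_1f(\xi(v),v)&=0,& f(\xi(v),v)&=-\pi(v).\end{aligned}\tag{2}$$

PROOF : *Step 1.* On $\Omega=\mathbb R^n\times B_m$ let $H_0$ be the supremum of the affine functions
$$\begin{aligned}k_x(p,y)&=p^Tx-\pi(x)&&(x\in B_n),\\ l_v(p,y)&=p^T\xi(v)+\pi(v)+\nabla\pi(v)^T(y-v)&&(v\in Y_1).\end{aligned}$$
For $|y|<r<1$ we have $l_v(p,y)\le|p|+\rho(r)-\rho'(|v|)(r-|y|)$. Hence $k_x$ and $l_v$ tend to $-\infty$, locally uniformly on $\Omega$, as $|x|\to1$ and $|v|\to1$. So $H_0$ is finite and convex, and is locally a maximum over a compact family. Also
$$H_0(p,y)\ge r|p|-\rho(r)\qquad(0\le r<1).\tag{3}$$

Let $Z$ consist of the points $a_x=(\nabla\pi(x),\eta(x))$, $x\in X_1$, and $b_v=(0,v)$, $v\in Y_1$. It is closed in $\Omega$. Note that $a_0=b_0$ and $k_0=l_0$. Only $k_x$ attains the maximum at $a_x$, and only $l_v$ attains it at $b_v$, for the following reasons.

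- By strict convexity of $\pi$, $k_{x'}(a_x)<k_x(a_x)$ for $x'\ne x$ and $l_{v'}(b_v)<l_v(b_v)$ for $v'\ne v$.
- For $(x,v)\neq(0,0)$, we have $k_x(b_v)=-\pi(x)<\pi(v)=l_v(b_v)$.
- The difference $l_v(a_x)-k_x(a_x)$ is the left side of (1).

Thus $H_0$ is differentiable at each point of $Z$, and each member of the family equals $H_0$ at no more than one point of $Z$.

*Step 2.* Let $z\in\Omega\setminus Z$, and let $l$ be a member of the family with $l(z)=H_0(z)$. Let $z_0$ be the point of $Z$ at which $l=H_0$, taking $z_0=0$ if there is none. Put $\omega=\sqrt{1+|\cdot-z_0|^2}-c$, with $c$ chosen so that $\omega(z_0)<0<\omega(z)$.

The slope of $l$ in $p$ has norm less than one. By (3) and the equality $H_0(b_v)=\pi(v)$, the ratio $(H_0-l)/(1+|p|)$ is bounded away from zero on $Z$ outside a compact subset. It is therefore bounded away from zero on $Z\cap\{\omega\ge0\}$. So for small $\tau>0$ the function $q=l+\tau\omega$ satisfies $q<H_0$ on $Z$ and $q(z)>H_0(z)$. Its Hessian is positive definite.

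Choose such functions $q_1,q_2,\dots$ so that the sets $\{q_j>H_0\}$ cover $\Omega\setminus Z$, and put
$$e=\sum_j\lambda_j\max(q_j-H_0,0).$$
Here $0<\lambda_j\le2^{-j}$, and $\lambda_j$ is so small that the $j$th term is at most $2^{-j}\operatorname{dist}(\cdot,Z)^2$ on the $j$th set of a compact exhaustion of $\Omega$. Then $e$ is continuous, positive off $Z$, and at most $\operatorname{dist}(\cdot,Z)^2$ near each point of $Z$. The function $H_0+e$ is a convex combination of $H_0$ and the functions $\max(q_j,H_0)$, so it is locally strongly convex off $Z$.

The Greene-Wu theorem gives a smooth $H$ on $\Omega\setminus Z$ with positive definite Hessian and $H_0\le H\le H_0+2e$. Put $H=H_0$ on $Z$. Then $H$ is differentiable on $\Omega$, and $\nabla H=\nabla H_0$ on $Z$.

Suppose that $H$ exceeded one of its chords. The largest excess could not occur off $Z$, where the Hessian is positive definite. It could not occur on $Z$, where $H=H_0$, since $H_0$ lies below the chord. So $H$ is convex, and hence $C^1$. A segment on which $H$ is affine would lie in $Z$, which Step 1 excludes. Thus $H$ is strictly convex.

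*Step 3.* On $B_n\times B_m$ define
$$f(x,y)=\max_p\,[p^Tx-H(p,y)].$$
By (3) and strict convexity, the maximizer $p$ exists, is unique and depends continuously on $(x,y)$. It is characterized by $\nabla_1H(p,y)=x$. Hence $f$ is $C^1$, with $\nabla_1f=p$ and $\nabla_2f=-\nabla_2H(p,y)$.

The function $f$ is strictly concave in $y$ because $H$ is strictly convex. It is convex in $x$, and strictly so because different $x$ have different maximizers. Finally, the maximizer is $\nabla\pi(x)$ at $(x,\eta(x))$ and $0$ at $(\xi(v),v)$. This gives (2). □

The next lemma shows when (1) can be achieved by rescaling the radius.

**Lemma 2** — Let $X_0\subset\mathbb R^n$ and $Y_0\subset\mathbb R^m$ be closed sets containing $0$. Let $\eta:X_0\to\mathbb R^m$ and $\xi:Y_0\to\mathbb R^n$ be continuous and vanish at $0$. Suppose that

(N) there are no nonzero $x\in X_0$ and $v\in Y_0$ with both $\xi(v)\in[1,\infty)x$ and $\eta(x)\in[1,\infty)v$;

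(L) for some matrix $A$, as $v\to0$ and $x\to0$,
$$|\xi(v)|\le-\widehat{\xi(v)}^{\,T}Av+o(|v|),\qquad|\eta(x)|\le x^TA\,\widehat{\eta(x)}+o(|x|).$$

Then there is $\rho$ as in Lemma 1 such that, with $\sigma(x)=\rho^{-1}(|x|)\hat x$ in both spaces, the maps $\sigma\eta\sigma^{-1}$ and $\sigma\xi\sigma^{-1}$ satisfy (1) on $\sigma(X_0)\times\sigma(Y_0)$.

PROOF : For $0<\varepsilon<1$ and a continuous $h\ge0$ on $[0,\infty)$, put
$$R(t)=\int_0^t\tau^{\varepsilon-1}\exp\Big(-\int_0^\tau h\Big)d\tau.$$
Let $T(0,x')=0$. For $x\ne0$ put $c=\max(0,\hat x^T\hat x')$ and
$$\begin{aligned}T(x,x')&=|x|+\frac{cR(|x'|)-R(|x|)}{R'(|x|)}\\&=|x|+c\int_{|x|}^{|x'|}\frac{R'(\tau)}{R'(|x|)}\,d\tau-(1-c)\int_0^{|x|}\frac{R'(\tau)}{R'(|x|)}\,d\tau.\end{aligned}\tag{4}$$
The function $T$ is continuous. Increasing $h$ or decreasing $\varepsilon$ lowers the integrand for $\tau>|x|$ and raises it for $\tau<|x|$, so it never increases $T$. We seek $\varepsilon$ and $h$ such that
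$$T(x,\xi(v))+T(v,\eta(x))<0\qquad\text{for }(x,v)\ne(0,0).\tag{5}$$

*Step 1.* We show that (5) holds near $(0,0)$ with $h=0$ and some $\varepsilon$. For $h=0$,
$$T(x,x')=|x|+\varepsilon^{-1}\big(c|x'|^\varepsilon|x|^{1-\varepsilon}-|x|\big).$$
This is positively homogeneous of degree one. If $x\ne0$ and $c<1$, it tends to $-\infty$ as $\varepsilon\to0$.

Suppose that (5) fails with $\varepsilon=1/k$ at nonzero points $(x_k,v_k)\to(0,0)$. Divide $(x_k,v_k,\xi(v_k),\eta(x_k))$ by $|x_k|+|v_k|$. By (L), a subsequence converges to a point $(x,v,x',v')$ with
$$|x|+|v|=1,\qquad|x'|\le\|A\||v|,\qquad|v'|\le\|A\||x|.$$
By monotonicity and continuity, $T(x,x')+T(v,v')\ge0$ for every $\varepsilon$.

If $x=0$, then $v\ne0$ and $v'=0$, and the sum tends to $-\infty$. So $x\ne0$, and likewise $v\ne0$. It follows that $\hat x'=\hat x$ and $\hat v'=\hat v$. Now (L) gives
$$0<|x'|\le-\hat x^TAv,\qquad0<|v'|\le x^TA\hat v,$$
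which is impossible. Fix an $\varepsilon$, and an open neighbourhood $U$ of $(0,0)$, for which (5) holds.

*Step 2.* Let $(x,v)\in W=(X_0\times Y_0)\setminus U$. Call $|x|$ *free* if $x\ne0$ and $\xi(v)\notin[1,\infty)x$, and define this for $|v|$ in the same way. At least one of the two is free, by (N) and because $\xi$ and $\eta$ vanish at $0$. Let $t=t(x,v)$ be the larger free number.

We have $t\to\infty$ as $|x|+|v|\to\infty$. Indeed, suppose that $|v|\to\infty$ while $t$ stays bounded. Then eventually $|v|$ is not free, so $|x|=t$ is bounded and $|\eta(x)|\ge|v|$. This contradicts the continuity of $\eta$. The case $|x|\to\infty$ is symmetric.

Take $h$ supported in $[t/2,2t]$ with $h(t)>0$, and multiply it by a constant tending to infinity. Then $R'(\tau)/R'(t)\to\infty$ for every $\tau<t$. For the term of (5) belonging to $t$, either $c<1$ or the second argument has norm less than $t$. By (4) this term tends to $-\infty$, while the other does not increase. So some such function $h_{x,v}$ makes (5) hold at $(x,v)$, and hence in a neighbourhood.

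Cover each compact set $W\cap\{k\le|x|+|v|\le k+1\}$, $k=0,1,\dots$, by finitely many of these neighbourhoods centred in it. Let $h$ be $1$ plus the sum of all the chosen $h_{x,v}$. The sum is locally finite because $t\to\infty$. By monotonicity, (5) now holds everywhere.

*Step 3.* Since $h\ge1$, the function $R$ is bounded. Multiply it by a constant so that $R(\infty)=1$, which does not change $T$. Then $\rho=R^{-1}$ has the properties required in Lemma 1. Since $\nabla\pi(\sigma x)=\hat x/R'(|x|)$ for $x\neq0$,
$$\pi(\sigma x)+\nabla\pi(\sigma x)^T(\sigma x'-\sigma x)\le T(x,x').$$
Thus (5) implies (1). □

## 3. REDUCTION OF MIXED TYPE SYMMETRIC DUALITY

Let $g$ be twice continuously differentiable on $\mathbb R^n\times\mathbb R^m$. Let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be nonempty compact convex sets. As in [2], let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be closed convex cones. When these are the nonnegative orthants, the following are the two pairs of Mond and Schechter [14].

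*Primal Problem* (WP) — Minimize $g(x,y)+s(x|C)-y^T\nabla_2g(x,y)$ subject to
$$z-\nabla_2g(x,y)\in Y^*,\qquad x\in X,\qquad z\in D.\tag{6}$$

*Dual Problem* (WD) — Maximize $g(u,v)-s(v|D)-u^T\nabla_1g(u,v)$ subject to
$$\nabla_1g(u,v)+w\in X^*,\qquad v\in Y,\qquad w\in C.\tag{7}$$

*Primal Problem* (MWP) — Minimize $g(x,y)+s(x|C)-y^Tz$ subject to (6) and $y^T(\nabla_2g(x,y)-z)\ge0$.

*Dual Problem* (MWD) — Maximize $g(u,v)-s(v|D)+u^Tw$ subject to (7) and $u^T(\nabla_1g(u,v)+w)\le0$.

The mixed pair of [18] is the sum of a Wolfe pair and a Mond-Weir pair in separate variables. We first treat one pair of either type. On $X\times Y$ put
$$K(x,y)=g(x,y)+s(x|C)-s(y|D).$$

Our first two hypotheses are stated for the first argument. **Each is also assumed for the second argument**, with $-g$, $-K$, $Y$, $D$ and another sublinear functional in place of $g$, $K$, $X$, $C$ and $F$.

(H1) *For the Wolfe pair:* $g(\cdot,y)$ is $F$-convex for all $y\in Y$, and $F(x,u;a)+u^Ta+x^Tw\ge0$ whenever $x\in X$, $w\in C$ and $a+w\in X^*$.

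*For the Mond-Weir pair:* $g(\cdot,y)+w^T(\cdot)$ is $F$-pseudoconvex for all $y\in Y$ and $w\in C$, and $F(x,u;a)+u^Ta\ge0$ whenever $x\in X$ and $a\in X^*$.

(H2) $K(x,y)\to\infty$ as $|x|\to\infty$ in $X$, uniformly for $y$ in bounded subsets of $Y$. For each $y\in Y$, the function $K(\cdot,y)$ has only one minimizer on $X$.

Hypothesis (H1) corresponds to the weak duality hypotheses of [18], except that the inequalities for $F$ are required for all the indicated $a$, and not only for gradients at feasible points. These inequalities hold when $F(x,u;a)=a^T(x-u)$. They hold for every $F$ when $X=\mathbb R^n$ and $C=\{0\}$.

Let $\xi(y)$ be the minimizer of $K(\cdot,y)$ and $\eta(x)$ the maximizer of $K(x,\cdot)$. Put
$$P(x)=K(x,\eta(x)),\qquad Q(y)=K(\xi(y),y).$$
By (H2), these four maps are continuous, and $P$ and $-Q$ are coercive.

Call $(u,v)\in X\times Y$ *dual tight* if $\nabla_1g(u,v)+w\in-N_X(u)$ for some $w\in\partial s(u|C)$. Call $(x,y)\in X\times Y$ *primal tight* if $\nabla_2g(x,y)-z\in N_Y(y)$ for some $z\in\partial s(y|D)$. With this $w$ or $z$, a tight point is feasible for the corresponding problem of either type, and its objective value is the value of $K$.

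**Lemma 3** — Assume (H1). Let $x,u\in X$. For $i=1,\dots,k$ let $w_i\in\partial s(u|C)$, and let $y_i\in Y$ satisfy $K(x,y_i)<K(u,y_i)$. Then no convex combination of the vectors $\nabla_1g(u,y_i)+w_i$ lies in $-N_X(u)$.

PROOF : Suppose that $a+w\in-N_X(u)$, where $a=\sum\lambda_i\nabla_1g(u,y_i)$ and $w=\sum\lambda_iw_i$ are convex combinations. In the Wolfe case,
$$\sum\lambda_i[g(x,y_i)-g(u,y_i)]\ge F(x,u;a)\ge-u^Ta-x^Tw=(u-x)^Tw\ge s(u|C)-s(x|C),$$
which contradicts $K(x,y_i)<K(u,y_i)$.

In the Mond-Weir case, $g(x,y_i)+w_i^Tx<g(u,y_i)+w_i^Tu$, so $F(x,u;\nabla_1g(u,y_i)+w_i)<0$. By sublinearity $F(x,u;a+w)<0$, whereas (H1) gives $F(x,u;a+w)\ge0$. □

By the case $k=1$ and the first order necessary conditions, the dual tight points are exactly the points $(\xi(v),v)$. Similarly, the primal tight points are exactly the points $(x,\eta(x))$.

Nothing is lost by restricting the programs to these points. Indeed, if $(u,v,w)$ is dual feasible and $x\in X$, then (H1) gives
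$$g(x,v)+w^Tx\ge g(u,v)-u^T\nabla_1g(u,v)\quad\text{or}\quad g(x,v)+w^Tx\ge g(u,v)+u^Tw,$$
according to the type. So $Q(v)$ is the best dual objective value for the given $v$. Likewise $P(x)$ is the best primal value for the given $x$.

For $u,u'\in X$, the difference $P(u')-P(u)$ lies between the values of $K(u',y)-K(u,y)$ at $y=\eta(u)$ and at $y=\eta(u')$. Hence
$$P(u')=K(u',\eta(u))+o(|u'-u|)\qquad(u'\to u).\tag{8}$$
Let $\bar x$ minimize $P$, and put $\bar y=\eta(\bar x)$. By (8), the point $(\bar x,\bar y)$ is also dual tight. It is therefore a saddle point of $K$, unique by (H2), and it solves both programs. Our last hypothesis concerns this point.

(H3) $\nabla^2_{11}g(\bar x,\bar y)$ is positive definite and $\nabla^2_{22}g(\bar x,\bar y)$ is negative definite.

Subtracting a constant from $g$, we assume in the proofs that $K(\bar x,\bar y)=0$. Then $P(x)>0$ for $x\ne\bar x$, and $Q(y)<0$ for $y\ne\bar y$.

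**Lemma 4** — Assume (H1)-(H3). There is a homeomorphism $\alpha$ of $X$ onto a closed subset of $\mathbb R^n$, and onto $\mathbb R^n$ if $X=\mathbb R^n$, such that

(a) $|\alpha(x)|=P(x)$;

(b) for $x$ near $\bar x$, $\alpha(x)$ has the direction of $x-\bar x$;

(c) if $x\ne\bar x$, $\alpha(x')\in[1,\infty)\alpha(x)$ and $K(x',y)<0$, then $K(x,y)<0$.

PROOF : For $u\in X$ put
$$E(u)=\{\nabla_1g(u,y)+w:\ y\in Y,\ K(u,y)\ge0,\ w\in\partial s(u|C)\}.$$
By (H2), these sets are nonempty and compact, and $E$ is upper semicontinuous.

Let $u\ne\bar x$. Then $K(u,y)\ge0$ implies $K(\bar x,y)<K(u,y)$, because $K(\bar x,y)<0$ for $y\ne\bar y$ and $K(u,\bar y)>0$. By Lemma 3, the convex hull of $E(u)$ misses $-N_X(u)$. Separation gives a vector $d$ in the closed cone generated by $X-u$ with $a^Td<0$ on $E(u)$. After perturbing and rescaling $d$, we obtain $x_u\in X$ such that
$$a^T(x_u-u')<0\quad\text{for all }a\in E(u')\text{ and all }u'\in X\text{ near }u.$$

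As $u\to\bar x$, the set $\{y:K(u,y)\ge0\}$ shrinks to $\{\bar y\}$. By (H3), $g(\cdot,y)$ is convex on a fixed ball about $\bar x$ for all $y$ near $\bar y$. Hence there is $r>0$ such that, for $0<|u-\bar x|\le2r$, every $a=\nabla_1g(u,y)+w$ in $E(u)$ satisfies
$$a^T(\bar x-u)\le K(\bar x,y)-K(u,y)<0.$$
Combine $\bar x$ and the points $x_u$ by a partition of unity. This gives a smooth map $\zeta:\mathbb R^n\to X$, equal to $\bar x$ for $|u-\bar x|\le r$, such that
$$a^T(\zeta(u)-u)<0\qquad(u\in X\setminus\{\bar x\},\ a\in E(u)).\tag{9}$$

Consider a solution of $\dot u=\zeta(u)-u$ starting at $x\in X\setminus\{\bar x\}$. It stays in $X$, since
$$u(t)=e^{-t}x+\int_0^te^{\tau-t}\zeta(u(\tau))\,d\tau.$$
It never reaches the equilibrium $\bar x$. Whenever $K(u(t),y)\ge0$, both one-sided derivatives of $K(u(t),y)$ in $t$ have the form $a^T\dot u$ with $a\in E(u)$, and so are negative. Consequently
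$$K(x,y)<0\ \text{ implies }\ K(u(t),y)<0\quad\text{for all }t\ge0.\tag{10}$$

By (8) and (9), $P(u(t))$ is strictly decreasing, at a rate bounded away from zero on compact subsets of $X\setminus\{\bar x\}$. Since $P$ is coercive, the solution exists for all $t\ge0$ and enters the ball $|u-\bar x|<r$. It then moves straight towards $\bar x$. Let $\theta(x)$ be the final direction of $u(t)-\bar x$. This unit vector depends continuously on $x$.

Put $\alpha(x)=P(x)\theta(x)$ and $\alpha(\bar x)=0$. Then (a) and (b) hold. If $\theta(x)=\theta(x')$, the two orbits meet, so one of the points lies on the forward orbit of the other. Since $P$ strictly decreases along orbits, $\alpha$ is injective, and (c) follows from (10).

The map $\alpha$ is continuous and proper, so it is a homeomorphism onto a closed set. If $X=\mathbb R^n$, this set is also open by invariance of domain, and so is $\mathbb R^n$. □

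**Theorem 1** — (*Reduction to a convex pair*) Suppose that the Wolfe pair or the Mond-Weir pair satisfies (H1)-(H3). Then there are homeomorphisms $\Phi$ and $\Psi$ of $X$ and $Y$ onto relatively closed subsets of $B_n$ and $B_m$, and a convex pair on $B_n\times B_m$, with the following properties.

(i) A point $(x,y)\in X\times Y$ is primal tight if and only if $(\Phi(x),\Psi(y))$ is feasible for (CP), and the objective values are then equal.

(ii) The same holds for dual tight points and (CD).

(iii) The point $(\Phi(\bar x),\Psi(\bar y))=(0,0)$ solves both (CP) and (CD).

(iv) If $X=\mathbb R^n$ and $Y=\mathbb R^m$, then $\Phi$ and $\Psi$ are onto. The tight points then correspond bijectively to the feasible points of the convex pair.

PROOF : Let $\alpha$ be given by Lemma 4. Let $\beta$ be the corresponding map for the second argument, so that $|\beta(y)|=-Q(y)$. We check the hypotheses of Lemma 2 for $\beta\eta\alpha^{-1}$ and $\alpha\xi\beta^{-1}$.

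*Condition* (N). Suppose that $x\ne\bar x$, $v\ne\bar y$,
$$\alpha(\xi(v))\in[1,\infty)\alpha(x)\quad\text{and}\quad\beta(\eta(x))\in[1,\infty)\beta(v).$$
Since $K(\xi(v),v)=Q(v)<0$, Lemma 4(c) gives $K(x,v)<0$. Since $K(x,\eta(x))=P(x)>0$, its counterpart for $\beta$ gives $K(x,v)>0$. This contradiction proves (N).

*Condition* (L). Measure the two variables from $\bar x$ and $\bar y$, so that the saddle point is $(0,0)$. Near it, (H3) and optimality give a constant $\mu>0$ with
$$K(x,0)\ge\mu|x|^2,\qquad K(0,y)\le-\mu|y|^2.$$
The support functions cancel in
$$I(x,y):=K(x,y)-K(x,0)-K(0,y)=x^TMy+o(|x||y|),$$
where $M=\nabla^2_{12}g(\bar x,\bar y)$. For $\xi=\xi(v)$, the inequality $K(\xi,v)\le K(0,v)$ gives
$$\mu|\xi|^2\le K(\xi,0)\le-I(\xi,v).\tag{11}$$
Hence $|\xi(v)|=O(|v|)$, and likewise $|\eta(x)|=O(|x|)$. It follows that
$$P(x)\le K(x,0)+I(x,\eta(x))=O(K(x,0)).$$
Also $|\xi||v|=O(|Q(v)|)$, because $Q(v)\le K(0,v)\le-\mu|v|^2$. Combining these estimates with (11), we find a constant $L>0$ such that
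$$P(\xi(v))\le L|Q(v)|\big(-\widehat{\xi(v)}^{\,T}M\hat v+o(1)\big).$$
The bracket may be taken nonnegative, so $L$ may be increased. By symmetry, for $L$ large enough we also have
$$|Q(\eta(x))|\le LP(x)\big(\hat x^TM\,\widehat{\eta(x)}+o(1)\big).$$
By Lemma 4(a) and (b), these two inequalities are (L) with $A=LM$.

Let $\sigma$ be given by Lemma 2, and put $\Phi=\sigma\alpha$ and $\Psi=\sigma\beta$. Then $\pi(\Phi(x))=P(x)$ and $-\pi(\Psi(v))=Q(v)$. Let $f$ be the kernel given by Lemma 1. By (2), tight points are sent to feasible points with the same objective values. Conversely, each of $f(\Phi(x),\cdot)$ and $f(\cdot,\Psi(v))$ has at most one critical point. This proves (i) and (ii).

The origin is a saddle point of $f$, which gives (iii), and (iv) follows from Lemma 4. Finally, the constant subtracted from $g$ is added back to $f$. □

The kernel of a mixed pair is a sum of two kernels and need not satisfy (H1). The reduction still applies, because Theorem 1 leaves objective values unchanged. Call a point of a mixed pair tight if it is tight in both blocks.

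**Theorem 2** — (*Mixed pairs*) Suppose that both blocks of a mixed pair satisfy (H1)-(H3). Then the conclusions of Theorem 1 hold for the mixed pair, with each ball replaced by a product of two balls and with $\Phi$ and $\Psi$ acting blockwise.

PROOF : Let $f^1$ and $f^2$ be the kernels that Theorem 1 gives for the two blocks. Then $f^1(x^1,y^1)+f^2(x^2,y^2)$ is the kernel of a convex pair. For this pair, as for the mixed pair, the feasible sets are products and the objectives are sums over the blocks. □

## 4. SPECIAL CASES

We now give three special cases of the construction, and two examples that limit it.

(i) *Smooth programs with free variables.* Let $X=\mathbb R^n$, $Y=\mathbb R^m$, $C=\{0\}$ and $D=\{0\}$. Then every feasible point is tight. Under (H1)-(H3), the pair is therefore isomorphic to a convex pair. This covers pseudoconvex-pseudoconcave kernels. It also covers invex and pseudoinvex kernels, for which $F(x,u;\cdot)$ is linear.

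Here $\Phi=R(P)\theta$ is a $C^1$ diffeomorphism away from $\bar x$. Indeed, $\theta$ is a smooth submersion whose fibres are the orbits, and $P$ is $C^1$ with nonzero derivative along them. The same holds for $\Psi$. Differentiability at the optimal point is not asserted. The coordinates are built from that point, so they do not provide an algorithm for finding it.

(ii) *Self-dual programs.* Assume (H1)-(H3), and let $X=Y$, $C=D$ and $g(x,y)=-g(y,x)$. Then $\xi=\eta$ and $Q=-P$, so we may take $\Phi=\Psi$. The function $-f(y,x)$ also satisfies (2). Averaging it with $f$ gives a skew-symmetric kernel, so the convex pair can be chosen self-dual.

(iii) *Continuous kernels.* Let $X$ and $Y$ be compact convex sets. Let $K$ be continuous, strictly quasiconvex in $x$ and strictly quasiconcave in $y$. Strictness means that the defining inequality is strict inside every nondegenerate segment. By Sion's theorem [17] there is a saddle point $(\bar x,\bar y)$, whose value we take to be $0$.

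Straight rays can now replace the orbits of Lemma 4. The map $\alpha(x)=P(x)\widehat{(x-\bar x)}$ is an embedding that satisfies (c), and so (N) holds. Fix $\delta>0$ and discard the points with $0<P<\delta$ or $-\delta<Q<0$. Then (L) is vacuous. Lemmas 1 and 2 give a convex pair, depending on $\delta$, that reproduces all the remaining points $(x,\eta(x))$ and $(\xi(v),v)$ together with their values. No differentiability of $K$ is needed.

In both examples below, $X=Y=\mathbb R$ and $C=D=\{0\}$.

(iv) *The given kernel cannot be convexified.* Take a smooth function $h$ supported in the discs of radius $1/8$ about $(\frac12,\pm1)$, with $|\nabla h|\le1/8$ and $h(\frac12,\pm1)>0$. Choose $0<\delta<1/100$ with $h(\frac12,\pm1)>\frac32\delta$, and put
$$g(x,y)=xy+\delta(x^2-y^2)+h(x,y).$$
The partial derivatives of $g$ have the same signs as those of $g-h$. So $g$ is pseudoconvex-pseudoconcave, and its Mond-Weir pair satisfies (H1)-(H3).

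Suppose that $k=\varphi\circ g$ becomes convex-concave after homeomorphic changes of $x$ and $y$, where $\varphi$ is strictly increasing. Such changes are monotone. We have $k(1,1)=k(-1,-1)=\varphi(1)$ and $k(1,-1)=k(-1,1)=\varphi(-1)$. Convexity and concavity along the sides of the square therefore give
$$k(\tfrac12,1)+k(\tfrac12,-1)\le\varphi(1)+\varphi(-1)\le k(1,\tfrac12)+k(-1,\tfrac12).$$
This is impossible, since $g(\frac12,\pm1)>g(\pm1,\frac12)$. So the kernel must be replaced in Theorem 1.

(v) *Hypothesis* (H3) *cannot be dropped.* Let $q=x^2+xy-y^2$, which vanishes on two lines. Let $\chi$ be smooth off the origin, homogeneous of degree zero, and equal to $1$ near these lines. Choose its support to avoid the axes and the lines on which a partial derivative of $q$ vanishes. Put $g(0,0)=0$ and elsewhere
$$g=\max(q,0)^3+q^5+\varepsilon\chi\,(x^2+y^2)^4q.$$
This function is $C^2$. For small $\varepsilon>0$ its partial derivatives have the signs of those of $q$. Indeed, near the two lines the last term supplies these signs and the others do not oppose them, while elsewhere $q^5$ dominates the last term.

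So the Mond-Weir pair satisfies (H1) and (H2), with $\xi(y)=-y/2$ and $\eta(x)=x/2$. Moreover
$$Q(y)=-(\tfrac54y^2)^5,\qquad P(\xi(y))\ge\tfrac1{64}|Q(y)|^{3/5},\qquad\eta(\xi(y))=-y/4.$$

Suppose that the conclusion of Theorem 1 holds, and work in the new variables. The function $\kappa=-\min_xf(x,\cdot)$ is convex. The length $d(t)$ of the interval $\{\kappa\le t\}$ is concave, positive for $t>0$, and tends to $0$ with $t$.

Let $v$ be an endpoint of this interval, and put $x=\xi(v)$. Then $\eta(x)$ lies in the interval, and $-\nabla_2f(x,v)$ is a subgradient of $\kappa$ at $v$. Since $f(x,v)=-t$, concavity gives
$$\tfrac1{64}t^{3/5}\le f(x,\eta(x))\le|\nabla_2f(x,v)|\,d(t).$$
Using both endpoints, we obtain $d'(t)\le128\,t^{-3/5}d(t)$ for almost every $t$. So $\log d(t)$ stays bounded as $t\to0$, a contradiction.

## REFERENCES

1. D. Azagra and C. Mudarra, *Proc. London Math. Soc.*, **114** (2017), 133-58.
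2. M. S. Bazaraa and J. J. Goode, *Operations Research*, **21** (1973), 1-9.
3. S. Chandra, A. Goyal and I. Husain, *Optimization*, **43** (1998), 1-18.
4. S. Chandra, I. Husain and Abha, *Opsearch*, **36** (1999), 165-71.
5. B. D. Craven, *Bull. Austral. Math. Soc.*, **24** (1981), 357-66.
6. G. B. Dantzig, E. Eisenberg and R. W. Cottle, *Pacific J. Math.*, **15** (1965), 809-12.
7. W. S. Dorn, *J. Operations Research Society of Japan*, **2** (1960), 93-97.
8. W. Fenchel, *Convex Cones, Sets and Functions*, Lecture notes, Princeton University (1953).
9. R. E. Greene and H. Wu, *Ann. Sci. École Norm. Sup.* (4), **12** (1979), 47-84.
10. L. Grüne, E. D. Sontag and F. R. Wirth, *Systems Control Lett.*, **38** (1999), 127-34.
11. M. A. Hanson and B. Mond, *J. Information and Optimization Sciences*, **3** (1982), 25-32.
12. J. Hofbauer and S. Sorin, *Discrete Contin. Dyn. Syst. Ser. B*, **6** (2006), 215-24.
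13. Y. Kannai, *J. Math. Econom.*, **4** (1977), 1-56.
14. B. Mond and M. Schechter, *Bull. Austral. Math. Soc.*, **53** (1996), 177-88.
15. B. Mond and T. Weir, in *Generalized Concavity in Optimization and Economics* (S. Schaible and W. T. Ziemba, Editors), Academic Press, New York (1981), 263-80.
16. R. T. Rockafellar, *Convex Analysis*, Princeton University Press (1970).
17. M. Sion, *Pacific J. Math.*, **8** (1958), 171-76.
18. X. M. Yang, K. L. Teo and X. Q. Yang, Mixed symmetric duality in nondifferentiable mathematical programming, *Indian J. Pure Appl. Math.*, **34** (2003), 805-15.
19. C. Zălinescu, *J. Optim. Theory Appl.*, **162** (2014), 695-704.
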